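# The Cost of Predictable Competitors in Contextual First Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the regret bounds of Badanidiyuru, Feng and Guruganesh for contextual first price auctions can be improved. In their model the highest competing bid is $\alpha_0\cdot x_t+z_t$, where $\|x_t\|_2\le1$, $\|\alpha_0\|_1\le W$, and the noise $z_t$ has a log-concave density. We drop their other assumptions and allow any dimension.

For binary feedback and known noise, we prove upper and lower bounds of the form $\min\{(KW^2T)^{1/3},\sqrt{WT}\}$. Here $K$ is the odds of winning of a clairvoyant bidder whose optimal bid lies a constant below her value. The two bounds agree up to absolute constants and a fixed rescaling of the noise, for all log-concave shapes with $K$ large enough.

For full information feedback and unknown noise, the minimax regret is $\Theta(\sqrt{WT})$. For full information feedback and known Gaussian noise with small standard deviation $\sigma$, it is $\widetilde\Theta\big((\sigma W^2T)^{1/3}+\min\{W/\sigma,\sqrt{WT}\}\big)$. Thus making the competitors more predictable first helps the learner and then hurts her.

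## 1 Introduction

Most display advertising is now sold by first price auction, so an advertiser must decide how far below her value to bid. Badanidiyuru, Feng and Guruganesh [2] model the highest competing bid as a linear function of a context in $\mathbb R^d$ plus log-concave noise. They prove regret $\widetilde O(\sqrt{T\log d})$ when the noise distribution is known and the learner sees only whether she won. They prove regret $\widetilde O(\sqrt{dT})$ when it is unknown and she sees the competing bid, and they ask whether this dependence on $d$ can be reduced.

Both bounds hide constants that come from a further assumption: the noise density is bounded above and below on $[-W,1+W]$. This excludes narrow uniform noise. For Gaussian noise, the lower bound on the density is exponentially small in $1/\sigma^2$. So the guarantees deteriorate as the context explains more of the competing bid.

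The $\Omega(\sqrt T)$ lower bound in [2] does not say whether this deterioration is real. It covers a class of plug-in policies, and its contexts lie in $\{-1,1\}^d$, outside the unit ball of the model. We show that the deterioration is real, determine its size, and show that it stops at $\sqrt{WT}$.

**Main Contributions.** Write
$$\Lambda(K)=\min\{(KW^2T)^{1/3},\ \sqrt{WT}\}.$$
Let $K_s$ be the odds of winning of a clairvoyant bidder whose optimal bid is $s$ below her value (Section 2.3).

First, consider *binary feedback* with any known log-concave noise. If $K_{1/4}$ and $T/W$ exceed an absolute constant, the minimax regret lies between $c\Lambda(K_{1/4})$ and $C\Lambda(K_1)$, with $c,C$ absolute (Theorems 3.1 and 5.1). The upper bound for noise $z$ is thus matched by the lower bound for noise $z/4$. For Gaussian, logistic, Laplace, triangular and uniform noise of small variance, the bounds match without rescaling. The shape matters polynomially: for $W=1$ and below the cap $\sqrt T$, logistic noise costs $(T/\sigma)^{1/3}$ and triangular noise costs $(T/\sigma^2)^{1/3}$.

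Second, for *full information feedback* with unknown log-concave noise, the minimax regret is $\Theta(\sqrt{WT})$ (Theorems 4.1 and 5.2). The upper bound removes the factor $\sqrt d$, the logarithms, the density bounds and the eigenvalue condition from the corresponding result of [2]. It also allows arbitrary contexts. The lower bound holds against every algorithm, for one fixed and known uniform distribution.

Third, we treat the setting of the lower bound in [2], namely full information and known Gaussian noise, with contexts in the unit ball. We determine the regret up to logarithms for every $\sigma\le1/500$ (Theorems 4.2 and 5.2). For $W=1$, ignoring logarithms:

| | $\sigma$ a small constant | $\sigma=T^{-1/4}$ | $\sigma\le T^{-1/2}$ |
|---|---|---|---|
| Binary feedback | $T^{1/3}$ | $T^{5/12}$ | $T^{1/2}$ |
| Full information | $T^{1/3}$ | $T^{1/4}$ | $T^{1/2}$ |

Seeing the competing bid therefore improves the exponent only at intermediate noise levels.

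**Related Work.** Learning to bid in first price auctions without features is studied in [1, 4, 9]. Recent papers [7, 10] add budgets, censored feedback or unknown values to the linear model, under regularity conditions on the noise. We know of no earlier $O(\sqrt T)$ bound in this model that is free of both the dimension and noise-dependent constants.

In contextual pricing with known log-concave noise, [12, 18] obtain logarithmic regret with factors that depend on the noise and on the dimension or sparsity. The noiseless problem in fixed dimension is treated in [15]. For square loss, a bound of order $(W^2T)^{1/3}$ can be read off from Gerchinovitz [8]. We do not claim the exponent $1/3$ at constant noise as new. Our subject is the dependence on the noise distribution.

We borrow several techniques:

- Comparison with a translated prior comes from [6, 8].
- Paes Leme, Podimata and Schneider [17] predict with the centroid of a log-concave density. They also introduced the window median used in Theorem 4.2. Their centroid update is linear and needs bounded gradients, so we replace it by one that works for gradients of any size.
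- Second-order expert bounds are combined with variance conditions in [14], and a related variance estimate for pricing appears in [11].
- Charging information to regret in a lower bound follows [5].

## 2 Preliminaries

### 2.1 The Auction Model

Let $T\ge2$ and $1\le W\le T$. In round $t$ the learner sees a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and a value $v_t\in[0,1]$. She bids $b_t\in[0,1]$ against
$$m_t=\theta_t+z_t,\qquad \theta_t=\alpha_0\cdot x_t,\qquad\|\alpha_0\|_1\le W.$$
The vector $\alpha_0$ is unknown. The $z_t$ are i.i.d. with mean zero, standard deviation $\sigma$, density $f$ and distribution function $F$.

**Feedback Models.** Under binary feedback she observes $\mathbb I\{b_t\ge m_t\}$. Under full information feedback she observes $m_t$.

**Regret.** Put
$$u_t(b)=(v_t-b)F(b-\theta_t),\qquad \mathrm{rgt}_t(b)=\max_{[0,1]}u_t-u_t(b),\qquad R(T)=\mathbb E\sum_t\mathrm{rgt}_t(b_t).$$
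Our upper bounds hold in every dimension and for every fixed sequence $(x_t,v_t)$, hence also for i.i.d. contexts. Our lower bounds use a constant value and contexts drawn independently and uniformly from the standard basis. "Minimax regret" always includes the worst case over $d$. The letters $c,C,C_0$ and all implied constants are absolute.

### 2.2 Technical Assumptions

We assume only that $f$ is log-concave. Write $q=1-F$. On the interior of the support, define
$$M=F/f,\qquad h=f/q,\qquad\varphi(z)=z+M(z).$$
The odds satisfy $F/q=Mh$. We use three standard facts [3, 16].

- **(F1)** Marginals and convolutions of log-concave densities are log-concave.
- **(F2)** $M$ and $h$ are continuous and nondecreasing. In particular, $F$ is log-concave.
- **(F3)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$. It has mass at least $1/e$ on each side of its mean.

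Squared Hellinger distance is $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### 2.3 The Clairvoyant Bidder and Her Winning Odds

In terms of the residual $z=b-\theta$, the utility $(v-\theta-z)F(z)$ has derivative $f(z)(v-\theta-\varphi(z))$. At a stationary point the bid is $M(z)$ below the value and wins with odds $F(z)/q(z)$. Define
$$K_s=\sup\{F(z)/q(z):\ 0<F(z)<1,\ M(z)\le s\}\in[0,\infty],$$
with $\sup\emptyset=0$, and put $K=K_1$. When $\sigma/s$ is below a small constant, direct calculation gives the following orders.

| Noise | Logistic, Laplace | Gaussian | Symmetric triangular | Uniform |
|---|---|---|---|---|
| $K_s$ | $s/\sigma$ | $(s/\sigma)\sqrt{\log(s/\sigma)}$ | $(s/\sigma)^2$ | $\infty$ |

Suppose $f>0$ on $\mathbb R$. Then $M(z)\to\infty$ as $z\to\infty$, so $K<\infty$. If also $K>0$, there is a largest point $\bar z$ with $M(\bar z)=1$, and
$$K=F(\bar z)/q(\bar z)=h(\bar z).$$
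For Gaussian noise with $\sigma\le1/500$, we have $1\le\bar z/\sigma\le\sqrt{2\log(1/\sigma)}$. Mills' inequalities then give
$$1\le\sigma K\le3\sqrt{\log(1/\sigma)}.\tag{1}$$

## 3 Binary Feedback Model

**Algorithm.** By Lemma A.4 we may assume $f>0$ on $\mathbb R$. Fix $\tau\in(0,1]$ and set
$$\Psi(u)=1-e^{-u},\qquad\eta=1/500,\qquad\bar K=\min\{K,1/\tau\},\qquad\lambda=3\bar K\tau^2.$$

> **Algorithm 1.** Start from the density $\mu_1(\alpha)\propto e^{-\|\alpha\|_1/\tau}$ on $\mathbb R^d$. In round $t$:
>
> 1. Let $\hat\theta_t$ be the mean of $\alpha\cdot x_t$ under $\mu_t$.
> 2. Bid the maximizer $b_t$ of $(v_t-b)F(b-\hat\theta_t-\lambda)$ over $[0,v_t]$. Let $k_t=(F/q)(b_t-\hat\theta_t-\lambda)$.
> 3. After a win, set $g_t=\frac12\min\{1,K/k_t\}$. After a loss, set $g_t=-\frac12\min\{k_t,\bar K\}$.
> 4. Update $\mu_{t+1}(\alpha)\propto\mu_t(\alpha)\exp\big(\eta\Psi(g_t(\hat\theta_t-\alpha\cdot x_t))\big)$.

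The update differs from the likelihood. With narrow noise, a win is almost equally likely whether the learner overbid a little or a lot. Step 4 keeps favouring lower competing bids beyond the scale of the noise.

**Regret Analysis.**

**Theorem 3.1.** *For every known log-concave noise distribution, of any mean, there is a deterministic algorithm with binary feedback and bids in $[0,v_t]$ such that $R(T)\le C\Lambda(1+K_1)$. In particular, $R(T)\le C\sqrt{WT}$.*

*Proof Sketch.* The densities $\mu_t$ stay log-concave. A smooth form of Grünbaum's inequality then shows that the normalizer in Step 4 is at most one. In the other direction, the log-weight near $\alpha_0$ grows in expectation by a constant times the regret, less $O((1+\bar K)\tau^2)$. The total growth is at most $W/\tau$. The full proof is in Appendix B. ∎

## 4 Full Information Feedback Model

### 4.1 Unknown Noise Distribution

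**Algorithm.** The learner simulates the algorithm of Theorem 3.1 for each distribution in a Hellinger net and each schedule of at most $\lceil\log_2T\rceil$ restarts. She aggregates the simulations by exponential weights.

**Regret Analysis.**

**Theorem 4.1.** *With full information feedback, one algorithm that knows only $W$ and $T$ has $R(T)\le C\sqrt{WT}$ for every log-concave noise distribution.*

*Proof Sketch.* A net of radius of order $T^{-1/2}$ has log-cardinality $O(T^{1/4})$. One of its members cannot be reliably distinguished from $F$ in $T$ rounds. Its simulation therefore succeeds with constant probability, and restarts amplify this probability. Log-concavity bounds the variance of a bid's realized regret by a multiple of the square root of its mean. Aggregation then costs $O(T^{1/3}(T^{1/4})^{2/3})=O(\sqrt T)$. See Appendix C.1. ∎

### 4.2 Known Gaussian Noise

**Theorem 4.2.** *With full information feedback and known noise $\mathcal N(0,\sigma^2)$, where $\sigma\le1/500$, some algorithm has*
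$$R(T)\le\widetilde O\big((\sigma W^2T)^{1/3}+\min\{W/\sigma,\sqrt{WT}\}\big).$$
*Here $\widetilde O$ hides only powers of $\log T$.*

The proof, in Appendix C.2, controls the number of prediction errors of every size simultaneously.

## 5 Lower Bounds

Both theorems hold for all algorithms, including randomized ones that know $F$ and the context distribution. The proofs are in Appendix D.

**Theorem 5.1.** *Let $F$ be any log-concave noise distribution with $K_{1/4}\ge C_0$, and let $T\ge C_0W$. Under binary feedback, every algorithm has $R(T)\ge c\Lambda(K_{1/4})$ on some instance with $d\le\sqrt{WT}$.*

*Proof Sketch.* Large odds force $M$ to rise by a constant over an interval of length $O(1/K_{1/4})$. Utility is sharply peaked there, so a small shift of $\theta$ is costly. We choose the value so that the peak is sharp compared with the information in a win or a loss. A bid far from the peak may reveal more, but it pays proportionally in regret. We then hide one shift in each coordinate. ∎

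**Theorem 5.2.** *Let $T\ge C_0W$. Under full information feedback, every algorithm has the following regret on some instance with $d\le4T$.*

*(a) For noise uniform on $[-1/8,1/8]$, $R(T)\ge c\sqrt{WT}$.*

*(b) For noise $\mathcal N(0,\sigma^2)$ with $\sigma\le1/500$,*
$$R(T)\ge c\Big((\sigma W^2T)^{1/3}+\min\Big\{\frac W{\sigma\sqrt{\log(1/\sigma)}},\ \sqrt{WT}\Big\}\Big).$$

**Remark.** The first term in (b) comes from many shifts smaller than the noise. The second comes from rare upward shifts slightly larger than the noise. One observation reveals such a shift, but by then the auction is lost. As $\sigma$ decreases, more of these shifts fit in the $\ell_1$ ball.

## 6 Future Work

For distributions whose odds $K_{1/4}$ and $K_1$ have different orders, our binary feedback bounds can leave a gap. We have not treated binary feedback with an unknown noise scale, which [2] also considers. The algorithm of Theorem 4.1 runs $e^{O(T^{1/4})}$ simulations, and an efficient version would be useful.

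# Appendix

## A Technical Lemmas

**Lemma A.1.** *If $U$ has mean zero and a log-concave density, then $\mathbb Ee^{\eta\Psi(U)}\le1$.*

*Proof.* Let $\varsigma^2=\mathbb EU^2$. If $\varsigma\ge40$, then (F3) gives $\mathbb P(U\le-4)\ge1/e-1/10>1/4$. Since $\Psi(u)\le\min\{1,u\}$, the expectation is at most $\frac34e^\eta+\frac14e^{-4\eta}<1$.

Now let $\varsigma<40$, and put $\rho(u)=u_+-\Psi(u_+)$. Then $\Psi(u)\le u-\rho(u)\le1$ and $|u-\rho(u)|\le|u|$. Using $e^x\le1+x+x^2$ for $x\le1$, we get
$$\mathbb Ee^{\eta\Psi(U)}\le1-\eta\,\mathbb E\rho(U)+\eta^2\varsigma^2.$$
The density of $U$ is at most $1/\varsigma$, so $\mathbb EU_+=\frac12\mathbb E|U|\ge\varsigma/8$. The function $\rho$ is convex and nondecreasing, and $\rho(u)\ge u^2/(2+u)$ for $u\ge0$. Hence
$$\mathbb E\rho(U)=\mathbb E\rho(U_+)\ge\rho(\varsigma/8)\ge\varsigma^2/448\ge\eta\varsigma^2.\qquad∎$$

**Lemma A.2.** *Let $\mu_1\propto e^{-\|\alpha\|_1/\tau}$, and let $\nu$ be its translate by $\alpha_0$.*

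*(a) If $\int e^\Phi d\mu_1\le1$, then $\int\Phi\,d\nu\le W/\tau$.*

*(b) If $\|x\|_2\le1$ and $|g|\le1/(2\tau)$, then $\int e^{g(\alpha-\alpha_0)\cdot x}d\nu\le e^{2g^2\tau^2}$.*

*Proof.* Part (a) follows from $d\nu/d\mu_1\le e^{W/\tau}$ and Jensen's inequality. The integral in (b) equals $\prod_j(1-g^2\tau^2x_j^2)^{-1}$, and $1/(1-a)\le e^{2a}$ on $[0,1/4]$. ∎

**Lemma A.3.** *Let $p,P\in(0,1)$ and $a,\beta\ge0$ satisfy $ap=\beta(1-p)$ and $1-P\le(1-p)e^{-\beta}$. Put $D=(a+\beta)(P-p)$. Then*

*(a) $P\Psi(1)+(1-P)\Psi(-\beta/2)\ge P/8$;*

*(b) $P\Psi(a/2)+(1-P)\Psi(-\beta/2)\ge\min\{D,P\}/8$.*

*Proof.* The hypotheses give $D=aP-\beta(1-P)$ and
$$(1-P)\beta\le(1-P)(e^\beta-1)\le P-p.\tag{2}$$
Since $e^{\beta/2}-1\le(e^\beta-1)/2$, the left side of (a) is at least $P(1-1/e)-P/2\ge P/8$. This also proves (b) for $a\ge2$.

For $a<2$, use $\Psi(a/2)\ge a/2-a^2/8$. Comparing power series also gives $e^{\beta/2}-1\le\beta/2+\beta(e^\beta-1)/8$. By (2), the left side of (b) is at least
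$$D/2-\big(Pa^2+\beta(P-p)\big)/8.$$
Again by (2), $Pa^2=aD+a\beta(1-P)\le aD+a(P-p)$. So the last display is at least $D/2-(a+1)D/8\ge D/8$. ∎

**Lemma A.4.** *It suffices to prove Theorems 3.1 and 5.1 for densities that are positive on $\mathbb R$, provided the latter is proved with $K_{1/3}$ in place of $K_{1/4}$.*

*Proof.* Let $F_n$ be the convolution of $F$ with $\mathcal N(0,1/n)$. Its density $f_n$ is positive and log-concave. It converges to $f$ in $L^1$, and pointwise on the interior of the support. Replacing $F$ by $F_n$ changes the regret of any algorithm on any instance by $O(T^2\|f_n-f\|_1)$, which tends to zero.

An interior point with $M>1$ eventually has $M_n>1$, and one with $M\le1/4$ eventually has $M_n\le1/3$. By (F2),
$$\limsup K_1(F_n)\le K_1(F),\qquad \liminf K_{1/3}(F_n)\ge K_{1/4}(F).$$
Apply the results for $F_n$ with $n$ large, and adjust the constants. ∎

## B Omitted Proofs from Section 3

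Assume $f>0$. Consider one round with value $v$ and true mean $\theta$. Let $b$ maximize $(v-b)F(b-\theta-y)$ on $[0,v]$, so that $y$ is the error in the learner's guess. Define
$$r=b-\theta-y,\qquad p=F(r),\qquad P=F(r+y),\qquad k=\frac p{1-p},$$
$$B=\min\{k,K\},\qquad A=B/k,\qquad D=(A+B)\,y\,(P-p).$$
Thus $p$ is the predicted winning probability and $P$ is the true one. Note that $A\le1$ and $Ap=B(1-p)$.

**Lemma B.1.**

*(a) If $y\ge0$, then $1-P\le(1-p)e^{-By}$ and $\mathrm{rgt}(b)\le\min\{D,P\}$.*

*(b) If $y\le0$, then $P\le pe^{Ay}$ and $\mathrm{rgt}(b)\le\min\{D,1-P\}$.*

*(c) If $K>0$, then $D\le(1+K)e^{K|y|}y^2$.*

*Proof.* If $k\le K$, then $M(r)\le1$, so $B=M(r)h(r)\le h(r)$. If $k>K$, then either $B=0$ or $B=h(\bar z)\le h(r)$. Hence $B\le h(r)$ always, and equivalently $A\le1/M(r)$. Since $(\log q)'=-h$ and $(\log F)'=1/M$, (F2) gives the two exponential bounds.

Let $s=v-b$. Optimality gives $s\le M(r)$, with equality if $b>0$. Define
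$$\Gamma(z)=AF(z)-Bq(z)=(A+B)(F(z)-p).$$
For any other bid $b+\xi$, monotonicity of $F$ gives
$$u(b+\xi)-u(b)\le\int_{r+y}^{r+y+\xi}(sf-F).\tag{3}$$

*Higher bids.* On $[r,\infty)$ we have $sf-F\le0$. For $z<r$ we claim that $sf(z)-F(z)\le-\Gamma(z)$. If $M(z)>1$, the left side is negative and the right side is nonnegative. Otherwise $z\le\bar z$, so $sh(z)\le K$. Also $sh(z)\le M(r)h(r)=k$. Thus $sf(z)\le Bq(z)$, and the claim follows from $A\le1$.

By (3), a higher bid gains nothing when $y\ge0$. When $y<0$ it gains at most $\int_{r+y}^r(-\Gamma)\le D$. It also gains at most $s(1-P)\le1-P$.

*Lower bids.* These exist only if $b>0$. Then $M(r)=s\le1$, so $A=1$ and $B=k$. On $(-\infty,r]$ we have $F-sf\le0$. On $[r,\infty)$ we have $sf\ge sh(r)q=Bq$, so $F-sf\le\Gamma$.

By (3), a lower bid gains nothing when $y\le0$. When $y>0$ it gains at most $\int_r^{r+y}\Gamma\le D$. Its utility is also at most $P$, while $u(b)\ge0$. This proves (a) and (b).

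For (c), let $r'=\min\{r,\bar z\}$. Then $A+B\le1+B=1/q(r')\le1+K$. On $[\bar z,\infty)$ we have $f\le1$. On $[r'-|y|,\bar z]$ we have $h\le K$, so $f=hq\le Kq(r')e^{K|y|}$. Therefore $(A+B)f\le(1+K)e^{K|y|}$ between $r$ and $r+y$. Integrating gives (c). ∎

*Proof of Theorem 3.1.* Put
$$\Psi_t(\alpha)=\Psi(g_t(\hat\theta_t-\alpha\cdot x_t)),\qquad G_t=\int\Psi_t\,d\nu.$$
Since $\Psi$ is concave, every $\mu_t$ is log-concave. Under $\mu_t$, the variable $g_t(\hat\theta_t-\alpha\cdot x_t)$ is either zero or centered with a log-concave density. By Lemma A.1, every normalizer in Step 4 is at most one. Their product is $\int\exp(\eta\sum_t\Psi_t)\,d\mu_1$, so Lemma A.2(a) gives
$$\sum_tG_t\le\frac W{\eta\tau}.\tag{4}$$

Fix a round, condition on the past, and use the notation above with $y=\hat\theta_t+\lambda-\theta_t$. Since $|g_t|\le1/(2\tau)$, Lemma A.2(b) gives
$$G_t\ge\Psi\big(g_t(y-\lambda)-2g_t^2\tau^2\big).\tag{5}$$

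A win has probability $P$ and gives $g_t=A/2$. Put $\iota=(\lambda+\tau^2)/2\le2$. We have $Pe^{-Ay/2}\le1$, trivially for $y\ge0$ and by Lemma B.1(b) otherwise. So wins contribute to $\mathbb EG_t$ at least
$$P\Psi(Ay/2-\iota)\ge P\Psi(Ay/2)-(e^\iota-1)\ge P\Psi(Ay/2)-4\iota.$$
A loss gives $g_t=-B'/2$, where $B'=\min\{B,1/\tau\}$. Since $\lambda\ge3B'\tau^2$, the argument of $\Psi$ in (5) is then at least $-B'y/2+(B'\tau)^2$. There are three cases.

- If $y\ge0$, this argument is at least $-By/2$. Apply Lemma A.3(b) with $a=Ay$ and $\beta=By$.
- If $y<0$ and $B'=B$, it is at least $B|y|/2$. Apply Lemma A.3(b) with $(1-p,\,1-P,\,B|y|,\,A|y|)$ in place of $(p,P,a,\beta)$.
- If $y<0$ and $B'=1/\tau$, it is at least $1$. Apply Lemma A.3(a) with the same substitution.

In each case Lemma B.1 supplies the hypotheses and yields $\mathbb E[G_t\mid\text{past}]\ge\mathrm{rgt}_t(b_t)/8-4\iota$. Together with (4),
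$$R(T)\le\frac{8W}{\eta\tau}+16T(1+3\bar K)\tau^2.$$
The choice $\tau^3=W/((1+K)T)$ gives $O(((1+K)W^2T)^{1/3})$. The choice $\tau^2=W/T$ gives $O(\sqrt{WT})$, because $\bar K\le1/\tau$. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Theorem 4.1

Let $b^*\in[0,v]$ be an optimal bid in a given round. Let $X(b)$ be the realized utility of $b^*$ minus that of $b$.

**Lemma C.1.** *For $b\in[0,v]$, we have $|X(b)|\le1$, $\mathbb EX(b)=\mathrm{rgt}(b)$ and $\mathbb EX(b)^2\le5\sqrt{\mathrm{rgt}(b)}$.*

*Proof.* Only the last claim needs proof. Order the two bids as $b_1\le b_2$, with winning probabilities $P_1\le P_2$. Then $|X|\le v-b_1$, and
$$\mathbb E|X|=(b_2-b_1)P_1+(v-b_2)(P_2-P_1)=2(b_2-b_1)P_1+u(b_2)-u(b_1).$$
So $\mathbb EX^2\le2|b-b^*|u(b^*)+\mathrm{rgt}(b)$.

Where $u>0$, the function $\log u(b)=\log(v-b)+\log F(b-\theta)$ is 1-strongly concave. Hence $u(b)\le u(b^*)e^{-(b-b^*)^2/2}$, which gives $\mathrm{rgt}(b)\ge u(b^*)(b-b^*)^2/3$. As $u(b^*)\le1$, we conclude that $\mathbb EX^2\le(2\sqrt3+1)\sqrt{\mathrm{rgt}(b)}$. ∎

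We use the following consequence of the bracketing bound of Kim and Samworth, obtained by picking one density from each bracket.

**Lemma C.2** ([13, Theorem 8]). *There is an absolute constant $\eta_0\in(0,1)$ with the following property. For every $\varepsilon>0$, the class of log-concave densities on $\mathbb R$ with mean in $[-1,1]$ and variance in $[1-\eta_0,1+\eta_0]$ contains a Hellinger $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/2}$.*

*Proof of Theorem 4.1.*

**Range of scales.** The learner adds an independent uniform variable on $[0,T^{-1/2}]$ to each $m_t$ and treats the sum as the competing bid. This does not raise the expected utility of any bid in $[0,v_t]$. It lowers the optimum by at most $T^{-1/2}$, as the bid $\min\{b_t^*+T^{-1/2},v_t\}$ shows. At a cost of $\sqrt T$, we may therefore assume that $F$ is log-concave, has a known mean in $[0,1/2]$, and has $\sigma\ge(12T)^{-1/2}$.

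If $\sigma>10W$, then (F3) gives $F(b-\theta_t)\ge1/e-0.15\ge1/\sigma\ge\sup f$ for all $b\ge0$. Utility is then nonincreasing on $[0,v_t]$, and bidding zero is optimal.

The remaining values of $\sigma$ are covered by $O(\log T)$ affine images of the class in Lemma C.2. Hellinger distance is affine invariant. So there is a set $\mathcal G$ of log-concave distributions, with $\log|\mathcal G|=O(T^{1/4})$, such that every remaining $F$ has some $G\in\mathcal G$ with $H^2(F,G)\le1/(16T)$.

**Experts.** One expert always bids zero. The others are indexed by $G\in\mathcal G$ and a set $S$ of at most $\lceil\log_2T\rceil$ rounds. Such an expert runs the algorithm $\mathcal A_G$ of Theorem 3.1 and restarts it at each round in $S$. The learner sees $m_t$, so she can simulate every expert. Their number $N$ satisfies $\log N=O(T^{1/4}+\log^2T)=O(T^{1/4})$.

**A reference process.** This process is used only in the analysis. If $\sigma>10W$, it bids zero. Otherwise take $G$ as above, and define the *$G$-regret* of a bid as its regret computed with $G$ in place of $F$. Let $R_0=C\sqrt{WT}$ be the bound of Theorem 3.1. The process runs $\mathcal A_G$ and restarts it whenever the $G$-regret of the current run exceeds $4R_0$.

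If the noise had law $G$, Markov's inequality would show that a run is terminated with probability at most $1/4$. The total variation distance between $F^{\otimes T}$ and $G^{\otimes T}$ is at most $\sqrt{TH^2(F,G)}\le1/4$. So under $F$, given the history at its start, each run is terminated with probability at most $1/2$.

The expected number of runs is thus at most two, and each has $G$-regret at most $4R_0+1$. Since $\sup|F-G|\le T^{-1/2}/4$, the process has expected regret at most $R_1=8R_0+2+\sqrt T$. With probability at least $1-1/T$ it restarts at most $\lceil\log_2T\rceil$ times. In that case its bids coincide with those of an expert.

**Aggregation.** The learner samples an expert from exponential weights $w_t$ on realized utilities, with rate $\rho=T^{-1/4}$. These are also the weights for the losses $X_t^e=X_t(b_t^e)$, since a shift common to all experts has no effect. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives the standard bound
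$$\sum_{t,e}w_t^eX_t^e\le\min_e\sum_tX_t^e+\frac{\log N}\rho+\rho\sum_{t,e}w_t^e(X_t^e)^2.$$
The reference bid in round $t$ is independent of $z_t$, so the minimum has expectation at most $R_1+2$. By Lemma C.1 and Jensen's inequality,
$$R(T)\le R_1+2+O(\sqrt T)+5\rho\sqrt{T\,R(T)}.$$
The last term is at most $R(T)/2+13\sqrt T$. Rearranging proves the theorem. ∎

### C.2 Proof of Theorem 4.2

**Lemma C.3.** *For Gaussian noise and $0<\varepsilon\le\sigma\le1$, there is a predictor $\hat\theta_t$ such that the expected number of rounds with $|\hat\theta_t-\theta_t|>3\varepsilon$ is $O(W\sigma^2\varepsilon^{-3}\log T)$.*

*Proof.* Use $\mu_1$ and $\nu$ from Lemma A.2 with $\tau=\varepsilon/(2\log4T)$, and put $\gamma=\varepsilon/(5\sigma)$. Then $F(\varepsilon)\ge1/2+\gamma$.

Let $J_t(\alpha)$ be the sign of $\alpha\cdot x_t-\hat\theta_t$ when its absolute value exceeds $2\varepsilon$, and zero otherwise. Choose $\hat\theta_t$ so that $\int J_t\,d\mu_t=0$. This is possible by continuity, and for $x_t=0$ we take $\hat\theta_t=0$. Multiply $\mu_t$ by
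$$1+\gamma J_t(\alpha)\operatorname{sign}(m_t-\hat\theta_t).$$
This preserves total mass.

Call $\alpha$ *close* if $|\alpha\cdot x_t-\theta_t|\le\varepsilon$. Lemma A.2(b) with $g=\pm1/(2\tau)$ shows that close points have $\nu$-mass at least $1-1/T$.

Suppose $\alpha$ is close and $J_t(\alpha)\ne0$. Then $J_t(\alpha)(\theta_t-\hat\theta_t)>\varepsilon$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected log-multiplier is at least $2\gamma^2-\gamma^2=\gamma^2$. When $|\hat\theta_t-\theta_t|>3\varepsilon$, every close point has $J_t\ne0$. The log-multiplier vanishes where $J_t=0$ and is always at least $-1$.

Its $\nu$-average therefore has conditional expectation at least
$$\tfrac12\gamma^2\,\mathbb I\{|\hat\theta_t-\theta_t|>3\varepsilon\}-1/T.$$
Sum over $t$ and apply Lemma A.2(a). The expected count is at most $2(W/\tau+1)/\gamma^2$. ∎

*Proof of Theorem 4.2.* If $\sigma\le\sqrt{W/T}$, use Theorem 3.1. Otherwise (1) gives $1\le\sigma K=O(\sqrt{\log T})$.

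Let $\varepsilon_j=2^{-j}/K$ and $\bar\varepsilon=(\sigma^2W/T)^{1/3}$. Let $J\ge0$ be least with $\varepsilon_J\le\bar\varepsilon$. Run the predictor of Lemma C.3 at each scale $\varepsilon_0,\dots,\varepsilon_J$, and let $I_j$ be the interval of radius $3\varepsilon_j$ around its prediction. Pick a point in the last nonempty set among $I_0,\ I_0\cap I_1,\dots$, and bid optimally for that point.

If $\theta_t\in I_0\cap\dots\cap I_j$, the error is at most $6\varepsilon_j\le6/K$. By Lemma B.1, the regret of the round is then $O(K\varepsilon_j^2)$. Charge each round to the first interval that misses $\theta_t$, if there is one. This gives
$$R(T)\le C\,W\sigma^2\log T\Big(K^3+K\sum_{j=1}^J\varepsilon_j^{-1}\Big)+CKT\bar\varepsilon^2.$$
The sum is $O(1/\bar\varepsilon)$, and $W\sigma^2/\bar\varepsilon=T\bar\varepsilon^2=\sigma(\sigma W^2T)^{1/3}$. Hence $R(T)=\widetilde O(W/\sigma+(\sigma W^2T)^{1/3})$. ∎

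## D Omitted Proofs from Section 5

Fix a value $v$ and a shift $\varepsilon\in(0,1]$. For $\theta\in\{0,\varepsilon\}$, let $\mathrm{rgt}_\theta(b)$ be the one-round regret of $b$. Let $H^2(b)$ be the squared Hellinger distance between the two laws of the feedback to $b$.

The first lemma is a form of Assouad's argument in which informative bids are charged to the regret.

**Lemma D.1.** *Let $\omega>0$, $\kappa\le1/200$ and $W\le\kappa\varepsilon T$. Suppose that every $b\in[0,1]$ satisfies*
$$\mathrm{rgt}_0(b)+\mathrm{rgt}_\varepsilon(b)\ge\omega,\qquad H^2(b)\le\kappa\big(1+\mathrm{rgt}_\varepsilon(b)/\omega\big).$$
*Then every algorithm has $R(T)\ge cW\omega/(\kappa\varepsilon)$ on some instance with $d=\lfloor W/\varepsilon\rfloor$.*

*Proof.* Draw $\alpha_0$ uniformly from $\{0,\varepsilon\}^d$, and draw the contexts uniformly from $e_1,\dots,e_d$. Let $n=\lfloor1/(200\kappa)\rfloor$, so that $1\le n\le T/d$. By the binomial median bound, a given $e_i$ appears at least $n$ times with probability at least $1/2$.

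Condition on such a context sequence. Also condition on the other coordinates of $\alpha_0$, the noise in rounds with other contexts, and the learner's random bits. Let $b_1,\dots,b_n$ be the bids at the first $n$ appearances of $e_i$, and let $S_\theta=\sum_j\mathrm{rgt}_\theta(b_j)$. We claim that
$$\mathbb E_0S_0+\mathbb E_\varepsilon S_\varepsilon\ge n\omega/6,\tag{6}$$
where the subscript on $\mathbb E$ is the $i$th coordinate of $\alpha_0$.

We may assume $\mathbb E_\varepsilon S_\varepsilon\le n\omega$. Then $\mathbb E_\varepsilon\sum_jH^2(b_j)\le2n\kappa\le0.01$. Let $(1+Z_j)^2$ be the likelihood ratio of $0$ against $\varepsilon$ for the $j$th feedback. Under $\varepsilon$ and given the past, $Z_j$ has mean $-H^2(b_j)/2$ and second moment at most $H^2(b_j)$. Separating the drift from the martingale part gives
$$\mathbb E_\varepsilon\sum_jZ_j^2\le0.01,\qquad\mathbb E_\varepsilon\Big|\sum_jZ_j\Big|\le0.005+0.1.$$
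By Markov's inequality, both $\sum Z_j^2$ and $|\sum Z_j|$ are at most $1/4$ with probability at least $1/2$. On that event every $|Z_j|\le1/2$, and the total likelihood ratio satisfies $L\ge\exp(2\sum_j(Z_j-Z_j^2))\ge1/e$. The left side of (6) is therefore at least
$$\mathbb E_\varepsilon[\min\{1,L\}(S_0+S_\varepsilon)]\ge n\omega/(2e),$$
which proves the claim. Summing over $i$, the average regret is at least $dn\omega/24$. ∎

**Lemma D.2.** *Let $f>0$ and $0<\gamma\le1/6$. Suppose that*
$$M(z_0)=\tfrac12-\gamma,\qquad M(z_1)=\tfrac12-\tfrac\gamma2,\qquad q(z_0)\le\ell\le\gamma/18.$$
*For $0<\varepsilon\le\ell$, put $\Delta=\gamma\varepsilon/(18\ell)$ and $\omega=\Delta\varepsilon/4$. Then there are a value $v\in[0,1]$ and an interval $I\subseteq[z_0,z_1]$ such that every bid satisfies*
$$\mathrm{rgt}_0(b)+\mathrm{rgt}_\varepsilon(b)\ge\omega,\qquad\mathrm{rgt}_\varepsilon(b)\ge\Delta\,Q(b-\varepsilon).$$
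*Here $Q(z)$ is the probability mass between $z$ and $I$, and $Q=0$ on $I$.*

*Proof.* On $[z_0,z_1]$ we have $F\ge3/4$ and $f=F/M\ge1$, so $z_1-z_0\le\ell$. Cut this interval into $\lceil2\ell/\varepsilon\rceil\le3\ell/\varepsilon$ equal pieces, each of length at most $\varepsilon/2$. On one piece $I=[z_-,z_+]$, the function $\varphi$ increases by at least $\gamma\varepsilon/(6\ell)=3\Delta$.

Set $v=\varphi(z_+)-\Delta$. Since $\Delta\ge\varepsilon$, both values of $w=v-\theta$ satisfy
$$\varphi(z_-)+\Delta\le w\le\varphi(z_+)-\Delta.\tag{7}$$

We check that $v\in[0,1]$. By (F3), $z_0>0$, so $v>0$. Since the noise has mean zero,
$$z_1\le\int_{-\infty}^{z_1}F=\int_{-\infty}^{z_1}Mf\le M(z_1).$$
Hence $v\le\varphi(z_1)\le1$.

The utility $U(z)=(w-z)F(z)$ has derivative $f\cdot(w-\varphi)$. By (7), its maximizer $z^*$ lies in $I$. The corresponding bid $\theta+z^*=v-M(z^*)$ lies in $[0,1]$. Outside $I$ we have $|U'|\ge\Delta f$, so the residual $z$ has regret at least $\Delta Q(z)$.

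For $z\ge z_+$, (7) gives $w-z\le M(z_+)-\Delta$. Therefore
$$-U'(z)=F(z)\Big(1-\frac{w-z}{M(z)}\Big)\ge\frac{F(z)\Delta}{M(z_+)}\ge\Delta.$$
To the left of $I$ we have $f\ge2F$, so $f\ge1$ as long as $F\ge1/2$. Since $F(z_-)\ge3/4$, this gives $Q(z)\ge\min\{z_--z,1/4\}$ there.

On both sides, the regret is thus at least $\Delta\min\{\operatorname{dist}(z,I),1/4\}$. One of the residuals $b$ and $b-\varepsilon$ is at distance at least $\varepsilon/4$ from $I$, which proves the first inequality. ∎

### D.1 Proof of Theorem 5.1

By Lemma A.4, assume $f>0$ and $K_{1/3}\ge C_0$. Put $\varepsilon_*=\sqrt{W/T}$ and $K_*=\min\{K_{1/3},1/\varepsilon_*\}$. By taking $C_0$ large, we can make $K_*$ exceed any given constant.

**Choice of the instance.** Let $z_a$ be the largest point with $M(z_a)=1/3$, so that $q(z_a)=1/(1+K_{1/3})$. Let $z_0$ maximize
$$\frac{(1/2-M(z))^3}{\max\{q(z),\varepsilon_*\}}$$
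over the compact interval $\{z\ge z_a:M(z)\le1/2\}$. Put $\gamma=1/2-M(z_0)$ and $\ell=\max\{q(z_0),\varepsilon_*\}$. Choose $z_1$ with $M(z_1)=1/2-\gamma/2$. Comparing $z_0$ with $z_a$ and with $z_1$ gives
$$\gamma^3/\ell\ge K_*/216,\qquad\max\{q(z_1),\varepsilon_*\}\ge\ell/8.\tag{8}$$
Since $\gamma\le1/6$, we get $\ell\le6\gamma/K_*\le\gamma/18$. Apply Lemma D.2 with
$$\varepsilon=(\ell\varepsilon_*^2)^{1/3}\in[\varepsilon_*,\ell].$$

**Information in one bid.** Let $z=b-\varepsilon$, $Q=Q(z)$ and $\chi=F(z+\varepsilon)-F(z)$. For binary feedback,
$$H^2(b)\le\frac{\chi^2}{F(z+\varepsilon)}+\frac{\chi^2}{q(z)}\le2\chi.$$
We show that
$$H^2(b)\le512\,(\varepsilon/\ell)(\varepsilon+Q).\tag{9}$$
Note that $f=F/M\le3$ on $[z_0,\infty)$.

Suppose first that $\ell\le8\varepsilon_*$. Then $\varepsilon\ge\ell/4$. Splitting $[z,z+\varepsilon]$ at $z_0$ gives $\chi\le Q+3\varepsilon$, and (9) follows.

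Suppose now that $\ell>8\varepsilon_*$. Then $q(z_0)=\ell$, and $q(z_1)\ge\ell/8$ by (8). Hence
$$\ell/8-Q\le q(z)\le\ell+Q.$$
To the left of $z_0$ we have $f\le h(z_0)q\le3q/\ell$. Therefore $\chi\le3\varepsilon(1+Q/\ell)$.

- If $Q\ge\ell/16$, then $H^2(b)\le2\chi\le102\,\varepsilon Q/\ell$.
- If $Q<\ell/16$, then $\chi\le4\varepsilon$ and $\ell/16\le q(z)\le1/2$. So $H^2(b)\le2\chi^2/q(z)\le512\,\varepsilon^2/\ell$.

This proves (9).

**Conclusion.** Put $\kappa=512\varepsilon^2/\ell$. Lemma D.2 gives $Q/\varepsilon\le\mathrm{rgt}_\varepsilon(b)/\omega$, so (9) implies the information condition of Lemma D.1. Also $\kappa\le512\ell\le512/K_*\le1/200$ and $\kappa\varepsilon T=512W$. That lemma and (8) give regret at least a constant times
$$\frac{\gamma W}\varepsilon=\Big(\frac{\gamma^3}\ell W^2T\Big)^{1/3}\ge\frac16(K_*W^2T)^{1/3}=\frac16\Lambda(K_{1/3}).$$
The dimension is at most $W/\varepsilon_*=\sqrt{WT}$. ∎

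### D.2 Proof of Theorem 5.2

**Part (a).** Take $v=1$ and $\varepsilon=\sqrt{W/T}$. As a function of the residual, utility has slope at least $2$ on $[-1/8,1/8]$ and slope $-1$ to the right of this interval. So $\mathrm{rgt}_\theta(b)\ge|b-\theta-1/8|$ for all $b\in[0,1]$. Under full information, $H^2(b)=8\varepsilon$. Lemma D.1 with $\omega=\varepsilon$ and $\kappa=8\varepsilon$ gives regret $\Omega(W/\varepsilon)=\Omega(\sqrt{WT})$.

**Part (b), first term.** Suppose $\sigma\ge3000\,W/T$. Take $\gamma=1/6$ in Lemma D.2. Since $M(0)=\sigma\sqrt{\pi/2}<1/3$, we have $z_0>0$, and so $q(z_0)\le3/h(0)\le4\sigma$. We may therefore take $\ell=4\sigma$.

Let $\varepsilon=(\sigma^2W/T)^{1/3}$ and $\kappa=\varepsilon^2/\sigma^2$. Then $\kappa=(W/(\sigma T))^{2/3}\le1/200$, which also gives $\varepsilon\le\ell$. Moreover $\kappa\varepsilon T=W$ and
$$H^2(b)=2\big(1-e^{-\varepsilon^2/(8\sigma^2)}\big)\le\kappa.$$
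Lemmas D.1 and D.2 give regret $\Omega(T\varepsilon^2/\sigma)=\Omega((\sigma W^2T)^{1/3})$.

If instead $\sigma<3000\,W/T$, the first term is $O(W)$. It is then dominated by the second term, which is at least $W$.

**Part (b), second term.** Let
$$\varepsilon=\max\big\{\sqrt{W/T},\ 12\sigma\sqrt{\log(1/\sigma)}\big\}\le1/4.$$
Then $\mathbb P(|z_t|>\varepsilon/8)\le e^{-\varepsilon^2/(128\sigma^2)}\le\sigma\le\varepsilon/8$.

Take $v=1$, $d=4T$ and $k=\lfloor W/\varepsilon\rfloor\le\varepsilon T$. Let $\alpha_0$ equal $\varepsilon$ on a uniformly random set of $k$ coordinates and zero elsewhere. Draw the contexts uniformly from the standard basis. Reveal $\theta_t$ after each round, which can only help the learner.

Before any round, the expected number of nonzero coordinates already visited is at most $k/4$. So with probability at least $\frac12\cdot\frac34$, at most $k/2$ of them have been visited and the current context is new. On this event, the conditional probability that $\theta_t=\varepsilon$ lies between $k/(8T)$ and $k/(3T)\le1/2$. There are two kinds of bid.

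- A bid $b\le\varepsilon/2$ earns at most $1/32$ when $\theta_t=\varepsilon$, while the bid $2\varepsilon$ earns at least $31/64$. The regret is then at least $1/4$.
- A bid $b>\varepsilon/2$ earns at most $1-\varepsilon/2$ when $\theta_t=0$, while the bid $\varepsilon/8$ earns at least $1-\varepsilon/4$. The regret is then at least $\varepsilon/4$.

On the event above, the conditional expected regret is at least $\min\{k/(32T),\varepsilon/8\}=k/(32T)$. Summing over rounds gives regret at least $3k/256=\Omega(W/\varepsilon)$.

The larger of the two lower bounds is at least half their sum, which proves (b). ∎
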